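# The Layering Threshold of Abstract Cubes Is Half the Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract**

An *Acyclic Unique Sink Orientation* (AUSO) of the $n$-cube is $(k,\ell)$-*layered* if its non-sink vertices can be arranged in $k$ layers above the sink, so that no edge goes up and each of these vertices has a directed path of length at most $\ell$ to a lower layer. Hansen and Zwick introduced this notion to bound the number of steps of Random-Edge. We ask how large $\ell$ must be for *every* AUSO to have few layers, and show that the threshold is $n/2$. Every AUSO is $(2n+1,\lfloor n/2\rfloor)$-layered, but for each fixed $\varepsilon>0$ some AUSOs need $2^{\Omega(n)}$ layers when $\ell\le(\frac12-\varepsilon)n$. For $1\le\ell\le n/8$, the worst-case number of layers is $2^{n-\Theta(\ell\log(n/\ell))}$. Hence the layering bound for Random-Edge is no better than $2^{n-o(n)}$ in the worst case. We also consider the rule that moves to the best vertex within distance $\ell$. On completely unimodal orders it makes $O(n)$ moves if $\ell\ge n/2$, and can make exponentially many if $\ell/n$ is bounded away from $0$ and $\frac12$.

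**Keywords and phrases** Acyclic Unique Sink Orientations, layered AUSOs, pivoting rules, error-correcting codes

## 1 Introduction

**Abstract cubes.** The simplex algorithm walks along improving edges of a polytope. When the polytope is a combinatorial cube, these edges form an acyclic orientation in which every subcube has exactly one sink. Orientations with this property are called AUSOs [23, 25], whether or not they come from a linear program. Random-Facet finds the sink of any $n$-dimensional AUSO in $2^{O(\sqrt n)}$ expected steps [4], and the constant in the exponent was recently reduced [10]. Every randomized algorithm needs $n^{\Omega(\log n)}$ queries in the worst case [1].

**Random-Edge and layered AUSOs.** Random-Edge follows a uniformly random outgoing edge. Its expected number of steps on an AUSO is at most $1.8^n$ [8]. Hansen and Zwick [9], improving on Matoušek and Szabó [18], showed that it can be $2^{\Omega(\sqrt{n\log n})}$. To explain where their method stops, they defined $(k,\ell)$-layered AUSOs and proved that Random-Edge makes at most $k\ell n^\ell$ expected steps on them. They noted that all AUSOs then known have a layering with $k\ell n^\ell=2^{O(\sqrt{n\log n})}$. They also noted that the $1.8^n$ bound would improve if every AUSO were $(2^{cn},dn/\log n)$-layered for some constants with $c+d<0.847$.

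**How many layers are needed?** Let $\lambda(n,\ell)$ be the least $k$ such that every $n$-dimensional AUSO is $(k,\ell)$-layered. As every vertex has a directed path of length at most $n$ to the sink, $\lambda(n,n)=1$. How short can the paths be made before $\lambda(n,\ell)$ becomes exponential?

The question can be viewed as a game. In each round a solver, who knows the whole orientation, makes up to $\ell$ pivots. An adversary then makes as many improving pivots as he likes. A $(k,\ell)$-layering lets the solver reach the sink within $k$ rounds. Our lower bounds are strategies for the adversary.

The best previous lower bound that we know of comes from combining the two bounds of [9]. It gives $\lambda(n,\ell)=2^{\Omega(\sqrt{n\log n})}$ for $\ell$ up to a small multiple of $\sqrt{n/\log n}$. We obtain the following picture, where $\varepsilon>0$ is fixed and logarithms are binary.

| Path length | $\lambda(n,\ell)$ |
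|---|---|
| $\ell\ge(\frac12+\varepsilon)n$ | at most $1+1/\varepsilon$ |
| $\ell\ge\lfloor n/2\rfloor$ | at most $2n+1$ |
| $1\le\ell\le(\frac12-\varepsilon)n$ | $2^{\Theta(n)}$ |
| $1\le\ell\le n/8$ | $2^{n-\Theta(\ell\log(n/\ell))}$ |
| $\ell\to\infty$, $\ell=n^{o(1)}$ | $2^n/n^{(1+o(1))\ell}$ |

In particular, the condition of [9] fails for every $c<1$ and every $d$. The threshold $n/2$ is the Plotkin point of binary codes, and codes govern both our upper and our lower bounds. We do not claim that Random-Edge is slow on our AUSOs, or that they come from linear programs.

**Related work.** The closest notion is Welzl's *niceness*, studied by Gärtner and Thomas [6]. It prescribes the layers, according to the set of coordinates that can still change. For $n\ge4$, they show that paths of length $n-2$ are sufficient and sometimes necessary. We allow arbitrary layers, so our lower bounds have to defeat all layerings.

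We use several known ideas. Lawrence [16] studied the set of orthants met by a convex set, and Chalopin et al. [3] related growing families of this kind to shellings. Gärtner and Schurr [5] derived unique sink orientations from strictly convex functions. Random hyperplanes are a standard way of turning angles into Hamming distances [20]. The product in Section 7 extends those of Schurr and Szabó [22] and of Matoušek and Szabó [18].

**Organization of paper.** Section 2 contains the definitions and Section 3 the upper bounds. Section 4 builds AUSOs from nested convex sets. Section 5 uses them to prove the exponential lower bound, relying on a geometric lemma proved in Section 6. Section 7 improves the lower bound to $2^{n-o(n)}$ for $\ell=o(n)$. Section 8 treats pivoting with lookahead, and Section 9 lists open problems.

## 2 Layered AUSOs of the Hypercube

An *$n$-AUSO* is an acyclic orientation of the cube $\{0,1\}^n$ in which every subcube has a unique sink. We identify it with its *outmap* $A$, where $A(\mathbf x)_j=1$ if the $j$-th edge of $\mathbf x$ is outgoing. We write $d_H$ for Hamming distance and $[\mathbf u,\mathbf v]$ for the smallest subcube containing $\mathbf u$ and $\mathbf v$. A vertex is *reachable* from $\mathbf u$ if a directed path, possibly empty, leads from $\mathbf u$ to it. A vertex set is *closed* if no edge leaves it.

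▶ **Lemma 1** ([23], see also [6, Lemmas 1 and 2]). *In an $n$-AUSO:*

1. *If $\mathbf w$ is the sink of a subcube containing $\mathbf u$, there is a directed path of length $d_H(\mathbf u,\mathbf w)$ from $\mathbf u$ to $\mathbf w$.*
2. *The outmap of every subcube is a bijection. Hence every subcube has a unique source, and exactly $\binom nj$ vertices have outdegree $j$.*

By the first part, *if a subcube meets a closed set, then its sink lies in that set*.

▶ **Definition 2** (Layered AUSOs [9]). An AUSO is *$(k,\ell)$-layered* if its vertices can be split into layers $L_0,\dots,L_k$, some possibly empty, with three properties. The layer $L_0$ consists of the sink. Every other vertex has a directed path of length at most $\ell$ to a lower layer. No edge leads to a higher layer.

Throughout, $n,\ell\ge1$. Let $\lambda_\ell(A)$ be the least $k$ for which $A$ is $(k,\ell)$-layered, so that $\lambda(n,\ell)=\max_A\lambda_\ell(A)$. This function is non-increasing in $\ell$. It is non-decreasing in $n$, because any $n$-AUSO is a closed facet of an $(n+1)$-AUSO, and a layering restricts to a closed facet.

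Our lower bounds on $\lambda(n,\ell)$ use the following lemma.

▶ **Lemma 3.** *Let $V_0,\dots,V_k$ be non-empty vertex sets of an AUSO $A$. Suppose that, for each $i\ge1$, the set $V_i$ does not contain the sink, and that $V_{i-1}$ is reachable from the end of every directed path of length at most $\ell$ that starts in $V_i$. Then $\lambda_\ell(A)\ge k$.*

**Proof.** Fix a layering. We show by induction that every $\mathbf v\in V_i$ lies in layer $i$ or higher. For $i\ge1$, a path of length at most $\ell$ leads from $\mathbf v$ to a vertex $\mathbf u$ in a lower layer. As $V_{i-1}$ is reachable from $\mathbf u$, the layer of $\mathbf u$ is at least $i-1$. ◀

Let $M(n,D)$ be the maximum size of a binary code of length $n$ and minimum distance at least $D$. Let $M(n,D,w)$ be the same maximum for codes of constant weight $w$.

## 3 The Upper Bounds

▶ **Theorem 4.** *We have $\lambda(n,\ell)\le 2M(n,\ell+1)-1$. If $\ell\le n/4$, then also $\lambda(n,\ell)\le 3\cdot2^n(4\ell/n)^\ell$.*

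**Proof.** Order the vertices so that every edge points to its earlier endpoint. All prefixes of this order are closed. Let $T_0$ consist of the sink. Let $T_i$ be the longest prefix all of whose vertices have a directed path of length at most $\ell$ into $T_{i-1}$. The first vertex outside $T_{i-1}$ has an edge into $T_{i-1}$, so the prefixes grow strictly until some $T_k$ is the whole cube. The sets $L_0=T_0$ and $L_i=T_i\setminus T_{i-1}$ form a $(k,\ell)$-layering.

For $0\le i<k$, let $\mathbf v_i$ be the first vertex outside $T_i$, and let $\mathbf v_{-1}$ be the sink. Then $\mathbf v_i\in T_{i+1}$. We claim that
$$d_H(\mathbf v_i,\mathbf u)>\ell\qquad\text{for all }1\le i<k\text{ and }\mathbf u\in T_{i-1}.\tag{1}$$
Otherwise, the sink of $[\mathbf v_i,\mathbf u]$ lies in $T_{i-1}$ and is reachable from $\mathbf v_i$ in at most $\ell$ steps. This contradicts the maximality of $T_i$. By (1), the vertices $\mathbf v_{-1},\mathbf v_1,\mathbf v_3,\dots$ form a code with distance at least $\ell+1$ and size at least $(k+1)/2$. This proves the first bound.

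For the second bound, let $1\le i<k$ and suppose that $\mathbf v_i$ has outdegree at least $n/4$. Flip any $\ell$ outgoing coordinates of $\mathbf v_i$, and call the result $\mathbf u$. Then $\mathbf v_i$ is the unique source of $[\mathbf v_i,\mathbf u]$, and hence its last vertex. So $\mathbf u\in T_i$, and (1) gives $\mathbf u\in L_i$. Therefore $|L_i|\ge\binom{\lceil n/4\rceil}{\ell}\ge(n/4\ell)^\ell$. At most $2^n(4\ell/n)^\ell$ indices $i$ are of this kind.

By Lemma 1, at most $\sum_{j<n/4}\binom nj\le2^{0.82n}$ vertices have smaller outdegree. As $(n/4\ell)^\ell\le e^{n/(4e)}\le2^{0.14n}$, this number is also at most $2^n(4\ell/n)^\ell$. Hence $k-1\le2\cdot2^n(4\ell/n)^\ell$. ◀

Plotkin's bound [21] states that $M(n,D)\le 2D/(2D-n)$ when $2D>n$. It yields:

▶ **Corollary 5.** *If $\ell\ge\lfloor n/2\rfloor$, then $\lambda(n,\ell)\le2n+1$. If $\ell\ge(\frac12+\varepsilon)n$ with $\varepsilon>0$, then $\lambda(n,\ell)\le1+1/\varepsilon$.*

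## 4 AUSOs from Nested Convex Sets

For a vertex $\mathbf v$, let $O(\mathbf v)$ be the closed orthant of all $z\in\mathbb R^n$ with $z_j\ge0$ when $v_j=1$ and $z_j\le0$ when $v_j=0$. For $K\subseteq\mathbb R^n$, let
$$S(K)=\{\mathbf v\mid O(\mathbf v)\cap K\ne\emptyset\}.$$
A linear order of the vertices is *completely unimodal* [25] if directing every edge to its earlier endpoint gives an AUSO. The next lemma adapts the construction of Gärtner and Schurr [5].

▶ **Lemma 6.** *Let $K_0\subseteq\dots\subseteq K_k$ be non-empty compact convex subsets of $\mathbb R^n$. There is a completely unimodal order in which every $S(K_i)$ is a prefix.*

**Proof.** For positive numbers $\mu_0,\dots,\mu_k$, let
$$g(z)=\|z\|^2+\sum_i\mu_i\,\mathrm{dist}(z,K_i)^2,\qquad f(\mathbf v)=\min_{z\in O(\mathbf v)}g(z).$$
The function $g$ is differentiable, strictly convex and coercive. Order the vertices by increasing $f$. Among vertices with equal $f$, put those with fewer 1's first.

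Let $R$ bound the norms of the points of $K_k$. If $\mathbf v\in S(K_i)$, then $f(\mathbf v)\le R^2+4R^2\sum_{j<i}\mu_j$. If $\mathbf v\notin S(K_i)$, then $f(\mathbf v)\ge\mu_i\,\mathrm{dist}(O(\mathbf v),K_i)^2$, and this distance is positive. Choosing $\mu_0,\mu_1,\dots$ large enough, one after the other, makes every $S(K_i)$ a prefix.

It remains to show that a subcube $F$, with set of free coordinates $J$, has only one sink. Let $\mathbf v$ be a sink of $F$, and let $z$ minimize $g$ on $O(\mathbf v)$. Suppose that $\partial_jg(z)\ne0$ for some $j\in J$. A small change of $z_j$ then decreases $g$. The new point is not in $O(\mathbf v)$, so it is in the orthant of the $j$-th neighbor of $\mathbf v$. That neighbor precedes $\mathbf v$, a contradiction. Hence $\partial_jg(z)=0$ for all $j\in J$.

Let $z'$ be any point of the convex set $O(F)=\bigcup_{\mathbf u\in F}O(\mathbf u)$. Replacing its $J$-coordinates by those of $z$ gives a point $z''\in O(\mathbf v)$, and
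$$\langle\nabla g(z),z'-z\rangle=\langle\nabla g(z),z''-z\rangle\ge0 .$$
Thus $z$ is the unique minimizer of $g$ on $O(F)$, and depends only on $F$. Let $j\in J$. If $z_j\neq0$, its sign determines $v_j$. If $z_j=0$, then $\mathbf v$ and its $j$-th neighbor have the same value of $f$, and the tie-breaking forces $v_j=0$. So $\mathbf v$ is determined by $F$. ◀

## 5 The Lower Bound

We apply Lemma 6 inside a subspace of dimension $d$, a small fraction of $n$. Given an $n\times d$ matrix $G$, we say that a vertex $\mathbf v$ *represents* a non-zero $x\in\mathbb R^d$ if $Gx\in O(\mathbf v)$. Every such $x$ has at least one representative. Let $\angle(x,y)\in[0,\pi]$ be the angle between $x$ and $y$.

The next lemma is proved in Section 6. Its second part says that the adversary can steer to a chosen point of a hyperplane, provided that he starts well above the hyperplane and is certain to end on or below it.

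▶ **Lemma 7.** *There is an absolute constant $C$ with the following property. If $0<\beta\le\frac1{16}$ and $n\ge Cd\beta^{-2}\log(1/\beta)$, then there is an $n\times d$ matrix $G$ such that, whenever $\mathbf u,\mathbf v,\mathbf w$ represent $x,y,z$:*

1. *$\angle(x,y)\le\pi\,d_H(\mathbf u,\mathbf v)/n+\beta$.*
2. *If $\mathbf w\in[\mathbf u,\mathbf v]$, and $c\ne0$ satisfies $\langle c,y\rangle=0$, $\langle c,z\rangle\le0$ and $\cos\angle(c,x)\ge h>2\beta$, then $\angle(z,y)\le\pi\beta^2/h^2$.*

Let $0<\varepsilon<\frac12$, and assume that $\varepsilon^6n/\log(1/\varepsilon)$ exceeds a large absolute constant. Put
$$\beta=\frac\varepsilon8,\qquad d=\Big\lfloor\frac{\beta^2n}{C\log(1/\beta)}\Big\rfloor,\qquad N=\big\lfloor e^{\beta^4(d-1)/16}\big\rfloor-1,$$
and take $G$ from Lemma 7.

Choose unit vectors $y_0,\dots,y_N\in\mathbb R^{d-1}$ with $|\langle y_i,y_j\rangle|\le\beta^2/2$ for $i\ne j$. They exist because two random normalized sign vectors violate this inequality with probability at most $2e^{-\beta^4(d-1)/8}$, by Hoeffding's inequality [12], and a union bound applies. For $0\le i<N$, define
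$$t_i=\beta^2-\langle y_i,y_{i+1}\rangle,\qquad p_i=(\beta,\ y_i+t_iy_{i+1}),\qquad c_i=(-\beta,\ y_i).$$
Note that $\beta^2/2\le t_i\le3\beta^2/2$. Let $Q_i$ be the convex hull of $p_0,\dots,p_i$. All its points have first coordinate $\beta$, so they are non-zero.

For $i\ge1$, the choice of $t_{i-1}$ gives $\langle c_i,p_{i-1}\rangle=0$. For $j<i-1$, we have $\langle c_i,p_j\rangle\le-\beta^2+(1+t_j)\beta^2/2\le0$. Hence
$$\langle c_i,p_{i-1}\rangle=0\qquad\text{and}\qquad\langle c_i,z\rangle\le0\ \text{ for all }z\in Q_{i-1}.\tag{2}$$
The vectors $c_i$ and $p_i$ are within distance $\beta$ and $1.1\beta$, respectively, of the unit vector $(0,y_i)$. Therefore
$$\angle(c_i,p_i)\le3\beta.\tag{3}$$

Let $A$ be the AUSO that Lemma 6 gives for the sets $K_i=GQ_i$. Then $S_i=S(K_i)$, the set of vertices that represent some point of $Q_i$, is closed.

▶ **Lemma 8.** *Let $1\le i<N$. Suppose that $\mathbf u$ represents a point $x$ with $\cos\angle(c_i,x)\ge h>2\beta$. Then some vertex reachable from $\mathbf u$ represents a point $z\in Q_{i-1}$ with $\angle(z,p_{i-1})\le\pi\beta^2/h^2$.*

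**Proof.** Let $\mathbf v$ represent $p_{i-1}$, and let $\mathbf w$ be the sink of $[\mathbf u,\mathbf v]$. It is reachable from $\mathbf u$. Since $\mathbf v\in S_{i-1}$ and $S_{i-1}$ is closed, $\mathbf w$ represents some $z\in Q_{i-1}$. By (2), the second part of Lemma 7 applies with $y=p_{i-1}$ and $c=c_i$. ◀

▶ **Theorem 9.** *There is an absolute constant $\kappa>0$ such that, for all $0<\varepsilon<\frac12$ and $1\le\ell\le(\frac12-\varepsilon)n$,*
$$\lambda(n,\ell)\ \ge\ \kappa\cdot2^{\kappa\varepsilon^6n/\log(1/\varepsilon)}.$$

**Proof.** As $\lambda(n,\ell)\ge1$, we may assume that $\varepsilon^6n/\log(1/\varepsilon)$ is large, and use the AUSO $A$ above. Let $V_i$ be the set of vertices that represent a point of $Q_i$ within angle $\beta$ of $p_i$. It is non-empty. We check that $V_0,V_2,V_4,\dots$ satisfy the conditions of Lemma 3.

Let $i\ge2$, and suppose that a directed path of length at most $\ell$ leads from $V_i$ to $\mathbf u$. As $S_i$ is closed, $\mathbf u$ represents a point of $Q_i$. By the first part of Lemma 7 and by (3), *every* point $x$ represented by $\mathbf u$ satisfies
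$$\angle(c_i,x)\ \le\ 3\beta+\beta+\big(\pi(\tfrac12-\varepsilon)+\beta\big)\ \le\ \tfrac\pi2-20\beta .\tag{4}$$
Taking the empty path and comparing with (2), we see that $V_i$ is disjoint from $S_{i-1}$. The sink lies in $S_{i-1}$, so it is not in $V_i$.

By (4), $\cos\angle(c_i,x)\ge\sin(20\beta)\ge12\beta$. Lemma 8, with $h=12\beta$, takes us from $\mathbf u$ to a vertex that represents a point $z$ with $\angle(z,p_{i-1})\le\pi/144$. By (3),
$$\angle(c_{i-1},z)\le\pi/144+3\beta<\pi/3 .$$
We apply Lemma 8 again, with index $i-1$ and $h=\frac12$. We reach a vertex that represents a point of $Q_{i-2}$ within angle $4\pi\beta^2\le\beta$ of $p_{i-2}$. This vertex is in $V_{i-2}$.

Lemma 3 now gives $\lambda_\ell(A)\ge\lfloor(N-1)/2\rfloor$, and $\log N=\Omega(\varepsilon^6n/\log(1/\varepsilon))$. ◀

The theorem allows $\varepsilon$ to depend on $n$. For example, $\lambda(n,\ell)$ is already superpolynomial for $\ell\le n/2-n^{5/6}\log n$.

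## 6 Random Hyperplanes and Almost Shortest Paths

In this section we prove Lemma 7. We first show that an almost shortest path on the sphere, from a point above the equator to a point $y$ on it, can meet the lower hemisphere only near $y$.

▶ **Lemma 10.** *Let $c,x,y,z$ be unit vectors with $\langle c,y\rangle=0$, $\langle c,x\rangle\ge h>0$ and $\langle c,z\rangle\le0$. If*
$$\angle(x,z)+\angle(z,y)\le\angle(x,y)+\gamma,\qquad 0\le\gamma<h^2/4,$$
*then $\angle(z,y)\le\pi\gamma/h^2$.*

**Proof.** Let $\alpha=\angle(x,y)$ and $r=\angle(z,y)$. Write $x=y\cos\alpha+\xi\sin\alpha$ and $z=y\cos r+\zeta\sin r$, with unit vectors $\xi,\zeta$ orthogonal to $y$. If $\sin r=0$, take $\zeta=-c$. Then $\sin\alpha\ge h$, $\langle c,\xi\rangle\ge h/\sin\alpha$ and $\langle c,\zeta\rangle\le0$. So $\|\xi-\zeta\|\ge h/\sin\alpha$, and $\langle\xi,\zeta\rangle\le1-h^2/(2\sin^2\alpha)$. It follows that
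$$\cos\angle(x,z)=\cos\alpha\cos r+\langle\xi,\zeta\rangle\sin\alpha\sin r\ \le\ \cos(\alpha-r)-\frac{h^2\sin r}{2\sin\alpha}.$$
The cosine is decreasing and 1-Lipschitz on $[0,\pi]$, so $\angle(x,z)\ge|\alpha-r|+h^2\sin r/(2\sin\alpha)$. The assumption now gives
$$\big(|\alpha-r|+r-\alpha\big)+\frac{h^2\sin r}{2\sin\alpha}\ \le\ \gamma .$$
Both terms are non-negative. Hence $r\le\alpha+\gamma/2$, and $\sin r\le(2\gamma/h^2)\sin\alpha<\frac12\sin\alpha$.

Suppose that $r>\pi/2$. If $r\le\alpha$, then $\sin r\ge\sin\alpha$. If $r>\alpha$, then $\sin r\ge\sin\alpha-\gamma/2\ge\frac12\sin\alpha$. Both are impossible. Thus $r\le\pi/2$, and $r\le\frac\pi2\sin r\le\pi\gamma/h^2$. ◀

We also use two standard sampling theorems. Consider a family of sets of VC-dimension $D$ in a probability space, let $0<\delta<\frac12$, and draw independent sample points. Each of the following holds with probability at least $3/4$.

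- With at least $C_0D\delta^{-2}$ points, the fraction of points in every set of the family is within $\delta$ of its measure [17].
- With at least $C_0D\delta^{-1}\log(1/\delta)$ points, every set of the family of measure greater than $\delta$ contains a point [2, 11].

Here $C_0$ is an absolute constant.

**Proof of Lemma 7.** Let the rows $g_1,\dots,g_n$ of $G$ be independent standard Gaussian vectors. For non-zero $x,y,z$, let
$$R_{x,y,z}=\{g\in\mathbb R^d\mid\langle g,x\rangle\langle g,z\rangle<0\ \text{ and }\ \langle g,y\rangle\langle g,z\rangle<0\}.$$
Each of these sets is a fixed Boolean combination of six halfspaces, so the family has VC-dimension $O(d)$.

A random hyperplane through the origin separates two vectors with probability equal to their angle divided by $\pi$. For any three signs,
$$[s_x\ne s_z]+[s_y\ne s_z]-[s_x\ne s_y]=2\,[s_x=s_y\ne s_z].$$
Therefore $R_{x,y,z}$ has Gaussian measure
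$$\big(\angle(x,z)+\angle(z,y)-\angle(x,y)\big)/2\pi .$$
For a suitable $C$, we can fix $G$ so that the first sampling theorem holds with $\delta=\beta/\pi$ and the second holds with $\delta=\beta^2/2\pi$.

If $g_j\in R_{x,x,y}$, then $u_j\ne v_j$. So $d_H(\mathbf u,\mathbf v)/n\ge\angle(x,y)/\pi-\beta/\pi$, which is the first part.

If $g_j\in R_{x,y,z}$, then $u_j=v_j\ne w_j$. So when $\mathbf w\in[\mathbf u,\mathbf v]$, the set $R_{x,y,z}$ contains no row of $G$. Hence $\angle(x,z)+\angle(z,y)\le\angle(x,y)+\beta^2$. The second part follows from Lemma 10, applied to the normalized vectors with $\gamma=\beta^2$. ◀

## 7 An Improved Lower Bound for Short Paths

For short paths, a different construction comes close to the second bound of Theorem 4.

▶ **Theorem 11.** *For $1\le\ell\le n/8$,*
$$\ell\log\frac n\ell-O(\ell)\ \le\ n-\log\lambda(n,\ell)\ \le\ \min\Big\{\ell\log n,\ 2\ell\log\frac n\ell\Big\}+O(\ell+\log n),$$
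*where the implied constants are absolute. In particular, $\lambda(n,\ell)=2^{n-\Theta(\ell\log(n/\ell))}$ as $n\to\infty$.*

The adversary will walk through the words of a code, each time repairing the damage done by the solver. For this we need a product in which each factor controls the other.

▶ **Lemma 12** (Two-way product). *Let $\sigma:\{0,1\}^b\to\mathbb N$. For each $\mathbf r\in\{0,1\}^m$, let $A_{\mathbf r}$ be a $b$-AUSO along whose edges $\sigma$ never increases. For each $i$, let $B_i$ be an $m$-AUSO. Then*
$$A(\mathbf x,\mathbf r)=\big(A_{\mathbf r}(\mathbf x),\,B_{\sigma(\mathbf x)}(\mathbf r)\big)$$
*is an AUSO.*

**Proof.** Along a directed cycle, $\sigma(\mathbf x)$ would be a constant $i$. As $B_i$ is acyclic, $\mathbf r$ would be constant too, and the cycle would lie in $A_{\mathbf r}$. So $A$ is acyclic, and every subcube has a sink.

Let $(\mathbf x,\mathbf r)$ be a sink of a subcube $F\times F'$. Then $\mathbf x$ is the sink of $F$ in $A_{\mathbf r}$, and is reachable there from all of $F$. Hence $\sigma(\mathbf x)$ equals $i=\min_F\sigma$. This determines $\mathbf r$, as the sink of $F'$ in $B_i$, and $\mathbf r$ determines $\mathbf x$. ◀

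When all the $A_{\mathbf r}$ are equal and $\sigma$ numbers the vertices in topological order, this is the product of Schurr and Szabó [22]. The randomized product of Matoušek and Szabó [18] corresponds to a two-valued $\sigma$.

We now identify $\{0,1\}^b$ with the subsets of $[b]=\{1,\dots,b\}$. Given $P_0,\dots,P_N\subseteq[b]$, the *stage* of a set $X$ is
$$\sigma(X)=\min\{i\mid X\subseteq P_i\},$$
or $N+1$ if there is no such $i$. The stage is monotone under inclusion. We call the sequence a *trail* if $\sigma(P_i\cap P_{i+1})=i$ for all $0\le i<N$. In a trail, $\sigma(P_i)=i$ for $i<N$. An index $i<N$ is *deep* if $|P_i\setminus P_j|>\ell$ for all $j<i$.

▶ **Lemma 13.** *If a trail on $[b]$ has $k+1$ deep indices, then $\lambda\big(b+\lceil\log(b+2)\rceil+\ell+2,\ \ell\big)\ge k$.*

**Proof.** We apply Lemma 12 with $\mathbf r=(\mathbf f,\mathbf q)$, where $\mathbf f\in\{0,1\}^{\ell+2}$, $\mathbf q\in\{0,1\}^s$ and $s=\lceil\log(b+2)\rceil$.

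The Klee–Minty $s$-cube [15] is an AUSO with a directed Hamiltonian path. By Lemma 1, its reverse is an AUSO as well. Label the vertices $0,1,\dots,2^s-1$ along this path. Every element of $[b]$ is a label, and the two endpoints have labels outside $[b]$.

In $B_i$, each bit of $\mathbf f$ is directed towards the value $i\bmod2$. The bits of $\mathbf q$ are oriented as the Klee–Minty cube if $\mathbf f$ has even weight, and as its reverse otherwise. This is a product of AUSOs, so it is an AUSO. The *fuel* of a vertex at stage $i$ is the number of bits of $\mathbf f$ that differ from $i\bmod2$. A vector $\mathbf f$ that has no fuel at stage $i$ has fuel $\ell+2$ at stage $i-1$.

In $A_{\mathbf r}$, every edge is directed towards the smaller set, with one exception. If the label of $\mathbf q$ is an element $e\in[b]$, then an edge $\{X,X\cup\{e\}\}$ is directed towards the larger set whenever its two ends have the same stage. This is a product of a $(b-1)$-AUSO with one-dimensional AUSOs, so it is an AUSO. The stage never increases along its edges.

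Let $A$ be the two-way product. The adversary has two moves.

*Repair.* Start from $(X,\mathbf f,\mathbf q)$ with $\sigma(X)=i<N$ and positive fuel. Move $\mathbf q$ to the end of the Hamiltonian path in its current direction. Spend one unit of fuel, which reverses the path, and traverse the whole path. Whenever the label of $\mathbf q$ is an element of $P_i$ missing from the current set, add that element. This is allowed, since all sets between $X$ and $P_i$ have stage $i$. We end at the set $P_i$, with one unit of fuel less and with $\mathbf q$ at an endpoint.

*Descend.* Start from the set $P_i$, where $1\le i<N$, with $\mathbf q$ at an endpoint. Spend all remaining fuel. As the label of $\mathbf q$ is not in $[b]$, we can delete the elements of $P_i\setminus P_{i-1}$. We are now at stage $i-1$, with fuel $\ell+2$. Finish with a repair.

Let $W_i$ be the set of vertices $(P_i,\mathbf f,\mathbf q)$ with fuel $\ell+1$ and with $\mathbf q$ at an endpoint. None of them is the sink, since they have fuel. A descent from $P_i$ ends in $W_{i-1}$.

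Let $i$ be deep, and consider a directed path of length at most $\ell$ from $W_i$. Each set on it lacks at most $\ell$ elements of $P_i$, so it is not contained in any $P_j$ with $j<i$. The stage therefore remains $i$, and at least one unit of fuel is left at the end. A repair followed by descents reaches $W_j$ for any $j<i$. Lemma 3 applies to the sets $W_i$ with $i$ deep. ◀

Next, we thread a trail through an arbitrary constant-weight code.

▶ **Lemma 14.** *Let $a=n-2\ell-\lceil20\log n\rceil$ and $1\le w<a$. Then $\lambda(n,\ell)\ge M(a,2\ell+2,w)-2$.*

**Proof.** Let $\mathcal C$ be an optimal code. It is a family of $w$-subsets of $[a]$ with $|Y\setminus Y'|>\ell$ for distinct $Y,Y'\in\mathcal C$. List *all* the $w$-subsets of $[a]$, once each, as $Y_0,\dots,Y_N$, so that $|Y_i\setminus Y_{i+1}|=1$ for every $i$. Such a Gray code is given in [24].

Color the $w$-subsets greedily with at most $a^4$ colors, so that distinct sets with $|Y\setminus Y'|\le2$ get different colors. Let $\tau=\lceil4\log a\rceil$. Encode the colors by distinct $\tau$-subsets of a set of size $2\tau$. Take two disjoint copies $U_0,U_1$ of this set, and let $T_i\subseteq U_{i\bmod2}$ encode the color of $Y_i$. Let $T_{-1}=\emptyset$. Finally, take a set $Z$ of $\ell+1$ new elements, and define
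$$P_i=Y_i\cup T_i\cup T_{i-1}\cup\begin{cases}Z&\text{if }Y_i\in\mathcal C,\\ \emptyset&\text{otherwise.}\end{cases}$$

We claim that this is a trail. The set $P_i\cap P_{i+1}$ contains $Y_i\cap Y_{i+1}$ and $T_i$. Suppose that it is contained in $P_j$ for some $j<i$. Let $j'\in\{j-1,j\}$ have the same parity as $i$. Then $T_i\subseteq T_{j'}$, so $j'\ge0$ and $Y_{j'}$ has the same color as $Y_i$. On the other hand, $|Y_i\setminus Y_j|\le1$, and hence $|Y_i\setminus Y_{j'}|\le2$. As $j'\ne i$, this contradicts the choice of the coloring.

Every $i<N$ with $Y_i\in\mathcal C$ is deep. Indeed, let $j<i$. If $Y_j\in\mathcal C$, then $|Y_i\setminus Y_j|>\ell$. Otherwise, $Z\subseteq P_i\setminus P_j$. So there are at least $|\mathcal C|-1$ deep indices.

The ground set has size $b=a+4\tau+\ell+1$. The dimension in Lemma 13 is at most $a+2\ell+17\log n+8\le n$. ◀

**Proof of Theorem 11.** The left inequality is the second bound of Theorem 4. For the right one, we may assume that $n$ is large, so that $a\ge n/2\ge2\ell$ in Lemma 14. Let $w=\lfloor a/2\rfloor$. Then $\binom aw\ge2^a/(a+1)\ge2^{n-2\ell}n^{-22}$.

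Graham and Sloane [7] proved that $M(a,2\ell+2,w)\ge\binom aw/q^\ell$ for every prime power $q\ge a$, and we may take $q<2n$. A greedy choice of codewords gives
$$M(a,2\ell+2,w)\ \ge\ \binom aw\Big/\sum_{j\le2\ell}\binom aj\ \ge\ \binom aw\Big(\frac{2\ell}{en}\Big)^{2\ell}.$$
As $3\lambda(n,\ell)\ge\lambda(n,\ell)+2$, Lemma 14 gives both terms of the minimum. The last statement follows because $\log(n/\ell)\ge3$ and $\ell\log(n/\ell)\ge\log n$. ◀

▶ **Corollary 15.** *There are $n$-AUSOs for which every $(k,\ell)$-layering satisfies $k\ell n^\ell\ge2^{n-O(n\log\log n/\log n)}$.*

**Proof.** Let $\ell_0=\lceil n/\log n\rceil$, and take an AUSO attaining $\lambda(n,\ell_0)$. If $\ell\le\ell_0$, then $k\ge\lambda(n,\ell_0)$, and Theorem 11 applies. If $\ell>\ell_0$, then $n^\ell\ge2^n$. ◀

As Random-Edge makes at most $1.8^n$ expected steps [8], its best layering bound on these AUSOs is too large by an exponential factor.

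## 8 Pivoting with Lookahead

Given a completely unimodal order, let $\text{Lookahead}_\ell$ move from the current vertex to the earliest vertex within Hamming distance $\ell$. The new vertex is the sink of the subcube spanned by the two, so a move consists of at most $\ell$ pivots. For $\ell=1$ this is the greatest improvement rule, which Jeroslow [14] showed to be exponential. Long paths that resist larger neighborhoods are known for unimodal functions [13] and, for fixed $\ell$, for quadratic functions [19]. We use the same idea of a path without shortcuts, and realize it in a completely unimodal order by means of Lemma 6.

▶ **Theorem 16.** *If $\ell\ge\lfloor n/2\rfloor$, then $\text{Lookahead}_\ell$ makes at most $2n+1$ moves. If $0<\varepsilon\le\frac14$ is fixed, $n$ is large enough and $\varepsilon n\le\ell\le(\frac12-\varepsilon)n$, then it makes $2^{\Omega(\varepsilon^3n)}$ moves on some completely unimodal order, from some starting vertex.*

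**Proof.** Build the layering of Theorem 4 from the given order. Every move enters a lower layer, so the first claim follows as in Corollary 5.

For the second claim, let $m=\lceil16/\varepsilon\rceil$ and $d=\lfloor n/m\rfloor-1$. Write $\ell=mD+\rho$ with $0\le\rho<m$. For large $n$ we have $\varepsilon/2\le D/d\le(1-\varepsilon)/2$.

*The path.* We construct words $\mathbf a_0,\dots,\mathbf a_k\in\{0,1\}^d$ such that consecutive words are at distance exactly $D$, and all other pairs are at distance at least $D+\varepsilon d/8$. Obtain $\mathbf a_{t+1}$ by flipping a random $D$-subset of the bits of $\mathbf a_t$. Let $s<t$ and $\Delta=d_H(\mathbf a_s,\mathbf a_t)\ge D$. Then $d_H(\mathbf a_s,\mathbf a_{t+1})=\Delta+D-2X$, where $X$ is hypergeometric with mean $\Delta D/d$. The expected distance is
$$D+\Delta(1-2D/d)\ \ge\ D+\varepsilon d/4 .$$
By Hoeffding's inequality [12], the distance is below $D+\varepsilon d/8$ with probability at most $e^{-\varepsilon^2d/64}$. So the sequence can be extended until $k\ge e^{\varepsilon^2d/64}=2^{\Omega(\varepsilon^3n)}$.

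Split the $n$ coordinates into $d+2$ blocks, of lengths $m_1=\dots=m_d=m$, $m_{d+1}=\rho$ and $m_{d+2}=n-md-\rho$. Set $a_{t,d+1}=t\bmod2$ and $a_{t,d+2}=0$. Let $\mathbf v_t$ be the vertex whose $j$-th block is filled with the bit $a_{t,j}$. Consecutive vertices are at distance exactly $\ell$. All other pairs are at distance at least $\ell-m+2d>\ell+d+2$.

*The order.* Map the box $\prod_j[0,m_j+1]$ affinely into $\mathbb R^n$ by $\Phi(z)=(z_j-s)_{j,\,1\le s\le m_j}$. We have $\Phi(z)\in O(\mathbf u)$ if and only if each block $j$ of $\mathbf u$ has the form $1^{\nu_j}0^{m_j-\nu_j}$ with $\nu_j\le z_j\le\nu_j+1$. The function
$$\delta_t(z)=\sum_j|z_j-(m_j+1)a_{t,j}|$$
is affine on the box. If $\Phi(z)\in O(\mathbf u)$, then
$$d_H(\mathbf u,\mathbf v_t)\ \le\ \delta_t(z)\ \le\ d_H(\mathbf u,\mathbf v_t)+d+2,\tag{5}$$
with equality on the right if and only if $z_j=\nu_j+1-a_{t,j}$ for all $j$.

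Define $p_{t+1}$ by $p_{t+1,j}=m_ja_{t+1,j}+1-a_{t,j}$. Then $\Phi(p_{t+1})\in O(\mathbf v_{t+1})$. By (5), $\delta_t(p_{t+1})=\ell+d+2$, while $\delta_t(p_s)>\ell+d+2$ for $s\ge t+2$. Apply Lemma 6 to the nested sets $K_t=\Phi(\mathrm{conv}\{p_t,\dots,p_k\})$, for $1\le t\le k$.

Suppose that $\mathbf u\in S(K_{t+1})$ and $d_H(\mathbf u,\mathbf v_t)\le\ell$. Take $z\in\mathrm{conv}\{p_{t+1},\dots,p_k\}$ with $\Phi(z)\in O(\mathbf u)$. By (5), $\delta_t(z)\le\ell+d+2$. As $\delta_t$ is affine, this forces $z=p_{t+1}$ and equality on the right of (5). Hence $\nu_j=m_ja_{t+1,j}$ for all $j$, that is, $\mathbf u=\mathbf v_{t+1}$.

Thus $\mathbf v_{t+1}$ is the only vertex of the prefix $S(K_{t+1})$ within distance $\ell$ of $\mathbf v_t$. Started at $\mathbf v_0$, the rule visits $\mathbf v_1,\dots,\mathbf v_k$ in this order. ◀

## 9 Concluding remarks and open problems

The worst-case number of layers drops from exponential to at most linear as $\ell/n$ reaches $\frac12$, and it is $2^{n-o(n)}$ for $\ell=o(n)$. Three questions remain.

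The first is the width of the transition. We know that $\lambda(n,\ell)$ is superpolynomial at $\ell=n/2-n^{5/6}\log n$, and we have no reason to think that the exponent $5/6$ is optimal.

The second is the factor of two between the bounds of Theorem 11 when $\ell=n^{1-o(1)}$. By Lemma 14, sufficiently good constant-weight codes would reduce it. We do not know whether such codes are necessary.

The third is whether the threshold is still $n/2$ for AUSOs that come from linear programs. Our constructions use exponentially many convex sets or stages, and do not answer this.
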